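# A Short Proof of the Submodularity Condition for Generalized Range Moves

Claude

*Autonomous unpublished manuscript*

**Abstract** Range move algorithms reduce the energy of a Markov random field (MRF) by optimizing over several labels at a time. Liu, Zhang, Yang, Maybank and Huang extended them to semimetric potentials with a theorem that identifies submodular sets of labels. Their proof uses four auxiliary lemmas and four cases. In this paper, we prove the full theorem with no auxiliary lemma and no distinction between positions of the labels. The potential is never evaluated between distance zero and the smallest permitted distance, so that part of its graph can be replaced by a chord. The hypotheses say exactly that the resulting function is convex, and one telescoping sum then gives all the required inequalities.

**Keywords** Markov random field · Range moves · Submodularity · Convex interpolation

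## 1 Introduction

Labeling problems such as stereo matching and image restoration are commonly solved by minimizing the energy of an MRF. Potentials that preserve object boundaries are usually not convex, and the minimization is then carried out approximately by a sequence of graph cuts. The moves of Boykov et al. (2001) offer a vertex two labels, while the range moves of Veksler (2007) and Kumar et al. (2011) offer an interval of labels. The generalized range moves of Liu et al. (2015, 2017) also allow sets of labels that are not consecutive.

These sets are supplied by Theorem 1 of Liu et al. (2017). It states that a set is submodular if its nonzero distances lie in an interval $[a,b]$ on which the potential is convex, provided that a slope condition holds at $a$. Two things complicate the proof: (i) the distance $0$ occurs in the submodular inequalities, but it lies outside $[a,b]$ when $a>0$; (ii) the difference of two labels changes sign at the diagonal. The proof in Appendix A of that paper, which is the simplest earlier proof known to us, therefore treats the diagonal, the positions next to it and the remaining positions separately.

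We remove both complications by interpolating the potential before looking at any inequality. The paper makes two contributions:

- We give a short, self-contained proof of the theorem under its original hypotheses, in which one argument covers all pairs of labels.
- We explain the slope condition at $a$: it is the convexity of the interpolant at the points $0$ and $\pm a$.

Sec. 2 fixes the notation and reviews earlier work. Sec. 3 states the theorem and explains the construction, and Sec. 4 concludes. The complete proof is in Appendix A.

## 2 Background and related work

### 2.1 Preliminaries of MRFs

Let $(\mathcal P,\mathcal E)$ be a graph and $\mathcal L=\{0,\dots,n\}$, $n\ge1$, a set of labels. A labeling $f:\mathcal P\to\mathcal L$ has the energy

$$E(f)=\sum_{p\in\mathcal P}\theta_p(f_p)+\sum_{(p,q)\in\mathcal E}\theta_{pq}(f_p,f_q).$$

We study one pairwise potential $\theta(\alpha,\beta)=g(|\alpha-\beta|)$. As in Liu et al. (2017, footnote 1), it is assumed to be *semimetric*: symmetric, nonnegative, and zero exactly when $\alpha=\beta$.

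The notation $[a,b]$ stands for an interval of integers. The function $g$ is *convex on* $[a,b]$ if $g(x)-g(x-1)\le g(x+1)-g(x)$ for all integers $a<x<b$.

### 2.2 Convexity and submodularity

*Convex potentials* Ishikawa (2003) minimizes energies with convex potentials by one graph cut, and Schlesinger and Flach (2006) do the same for submodular potentials. It is classical that $h(\alpha-\beta)$ is submodular when $h$ is convex, and that submodularity passes to subsets of the labels; see, for example, Bach (2015, Secs. 2.1 and 2.2). The telescoping sum that ends our proof is the standard verification of this fact. We write it out, so no outside result is needed.

*Convex replacements* Replacing a non-convex potential by a convex one is also an established idea. Veksler (2007) uses a convex surrogate to enlarge a range move. Hartley and Ajanthan (2018) construct such a surrogate by continuing the potential linearly beyond a convex interval around zero. Their surrogate is an upper bound that is minimized in place of the potential. We use a linear piece on the other side of the convex interval, between $0$ and $a$, where it changes no cost between the chosen labels.

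*The original proof* Liu et al. (2017, Lemmas 5–8) first give a mediant inequality, slope comparisons for three and for four points, and a comparison with chords from the origin. They then treat $a=0$, and split $a>0$ into the cases $i=j$, $i=j+1$ and $i>j+1$ of inequality (1) below. None of these lemmas is used here.

## 3 Candidate submodular sets

### 3.1 The sufficient condition

**Definition 1** *A set $\mathcal L_s=\{l_1<\dots<l_m\}\subseteq\mathcal L$ is submodular for $\theta$ if, for all $1\le i,j<m$,*

$$\theta(l_{i+1},l_j)-\theta(l_i,l_j)\ \ge\ \theta(l_{i+1},l_{j+1})-\theta(l_i,l_{j+1}).\tag{1}$$

This is inequality (3) of Liu et al. (2017) with two terms moved to the right.

**Theorem 1 (Liu et al. 2017)** *Let $\theta(\alpha,\beta)=g(|\alpha-\beta|)$ be semimetric, and let $0\le a<b$ be integers such that*

*(i) $g$ is convex on $[a,b]$;*

*(ii) $a\,(g(a+1)-g(a))\ge g(a)-g(0)\ge0$.*

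*If the distance between any two distinct labels of $\mathcal L_s$ lies in $[a,b]$, then $\mathcal L_s$ is submodular (Proof in Appendix A.1).*

The semimetric assumption is a standing one in the original paper. We put it in the statement because (ii) says nothing when $a=0$. Without it, $g(x)=-x$ and $\mathcal L_s=\{0,1\}$ would be a counterexample. Our proof needs only its consequence $g(1)\ge g(0)$.

An interval satisfying (i) and (ii) is called a *candidate interval*. The range move algorithms use the theorem in the following form.

**Corollary 1 (Liu et al. 2017)** *Let $[a,b]$ be a candidate interval. A set of labels is submodular if its successive gaps are at least $a$ and add up to at most $b$ (Proof in Appendix A.2).*

### 3.2 The convex interpolant

Every difference of two labels of $\mathcal L_s$ belongs to

$$D=[-b,-a]\cup\{0\}\cup[a,b].$$

Plot $g(|x|)$ at the points of $D$ and join successive points by segments. Call the resulting function $h$. For $a>0$, each hypothesis says that the slope of $h$ does not drop at certain corners:

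| Corners of $h$ | Hypothesis |
|---|---|
| $a<\lvert x\rvert<b$ | (i) |
| $x=\pm a$ | the first inequality of (ii) |
| $x=0$ | the second inequality of (ii) |

When $a=0$, the middle row disappears and the corner at $0$ is covered by $g(1)\ge g(0)$. Thus $[a,b]$ is a candidate interval exactly when $h$ is convex.

*A piecewise linear function* Let $g(x)=\min\{x,3\}$ for $x\le5$ and $g(x)=x-2$ for $x\ge5$. This function is not convex. For $[a,b]=[5,12]$, however, the interpolant is the convex function $h(x)=\max\{3|x|/5,\ |x|-2\}$. On a set such as $\{0,5,12\}$, the two functions give the same cost to every pair of labels.

## 4 Conclusions and discussions

On every label set allowed by Theorem 1, the potential coincides with a convex function of the label difference. This reduces the theorem to reading off a list of slopes and comparing two sums term by term.

The proof does not use that the two arguments of $\theta$ range over the same set. It therefore also applies when neighboring vertices are offered different label sets, as long as every difference between a label of one and a label of the other lies in $D$.

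## A Proofs of Theorem 1 and Corollary 1

### A.1 Proof of Theorem 1

*Proof* Let $h$ be the even, piecewise linear function that interpolates $g(|x|)$ at $x=0$ and at the integers $x$ with $a\le|x|\le b$. By the assumption on distances, $\theta(\alpha,\beta)=h(\alpha-\beta)$ for all $\alpha,\beta\in\mathcal L_s$.

From $0$ to $b$, the successive slopes of $h$ are

$$\frac{g(a)-g(0)}{a},\quad g(a+1)-g(a),\quad\dots,\quad g(b)-g(b-1),$$

where the fraction is omitted if $a=0$. The list is nondecreasing by (i) and (ii). Its first entry is nonnegative by (ii), or by $g(1)\ge g(0)$ if $a=0$. From $-b$ to $0$, the slopes are the negatives of these numbers in reverse order. Hence $d(t)=h(t+1)-h(t)$ is nondecreasing on the integers $-b\le t<b$.

For $1\le i<m$ and $y\in\mathcal L_s$, telescoping gives

$$\theta(l_{i+1},y)-\theta(l_i,y)=h(l_{i+1}-y)-h(l_i-y)=\sum_{t=l_i}^{l_{i+1}-1}d(t-y).$$

No term of the sum increases when $y$ moves from $l_j$ to $l_{j+1}$. This is inequality (1). □

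### A.2 Proof of Corollary 1

*Proof* The distance between two distinct labels is the sum of the gaps between them. It therefore lies in $[a,b]$, and Theorem 1 applies. □
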